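# Where an exceedance probability lies between the bounds given by a monotone computer code

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a computer code is monotone in $d$ independent continuous inputs, $n$ trials enclose its failure probability $p\in(0,1)$ in a guaranteed interval $[p_n^-,p_n^+]$. Bousquet's analysis of trials drawn uniformly in the non-dominated space assumes that $p$ ends up in the middle of this interval. This article determines, for that design and without any regularity assumption, how far from the middle $p$ can be. For fixed $d\ge2$, with high probability after a burn-in of order $\log^d(1/\min(p,1-p))$ trials, neither of the errors $p-p_n^-$ and $p_n^+-p$ exceeds the other by more than a factor $C_d\,n^{1-1/\lfloor d/2\rfloor}$. In dimensions 2 and 3 the two bounds therefore converge at the same speed for every code. In each dimension $d\ge4$ some continuous code attains this factor up to a power of $\log n$, and only $n^{1/\lfloor d/2\rfloor+o(1)}$ of its trials are failures. The proof rests on an inequality between the expected numbers of Pareto points on the two sides of an arbitrary monotone surface.

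**Keywords.** Exceedance probability · Monotone code · Pareto maxima · Upper bound theorem

## 1 Introduction

Reliability studies often require the probability $p=P(G(X)\le0)$ that a costly code $G$ with random input $X$ reports a failure. If $G$ is monotone, one trial settles the sign of $G$ on a whole orthant. After $n$ trials the settled regions give bounds $p_n^-\le p\le p_n^+$ that hold with certainty (de Rocquigny 2009, Limbourg et al. 2010). Bousquet (2010, 2012) formalized the method and studied its baseline design, in which each trial is uniform on the region not yet settled.

The width of the interval is observed, but the position of $p$ inside it,
$$
\gamma_n=\frac{p-p_n^-}{p_n^+-p_n^-},
$$
is not. This position says how much of the width is due to the conservative bound $p_n^+$. It is also the conditional probability that the next trial is a failure. Bousquet's central limit theorem for the likelihood estimator of $p$ takes $\gamma_n\to1/2$ as a hypothesis: this is Condition (iii) of Theorem 1 in the preprint, and assumption (ii) of Theorem 3.1 in the published version. Here we ask what monotonicity alone implies. *Can one bound converge much faster than the other, and by how much?*

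Later work on the method includes the estimation of the limit state surface (Bousquet et al. 2018) and conservative surrogates (Bousquet 2024). The closest probabilistic results concern the number of maxima of a uniform sample, which governs the error of one bound. They cover cubes (Barndorff-Nielsen and Sobel 1966), planar regions (Devroye 1993, Bai et al. 2001), simplices (Hwang and Tsai 2010) and regions under smooth surfaces (Yukich 2015). We know of no result comparing the two sides of a general monotone surface.

With $r=\lfloor d/2\rfloor$, the answer is that the worst-case order of $\min(\gamma_n,1-\gamma_n)$ is $n^{-(1-1/r)}$. This is exact for $d=2,3$, where it is a constant, and exact up to a logarithmic factor for $d\ge4$. The exponent comes from the upper bound theorem for unions of orthants (Boissonnat et al. 1998, Kaplan et al. 2008). That theorem compares the two kinds of corners of one finite staircase. Our task is to transfer it, without logarithmic loss, to two different random staircases separated by an arbitrary surface.

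Section 2 describes the design and gives examples. Section 3 states the bound valid for all codes, and Section 4 builds a code that nearly attains it. Section 5 discusses what remains open. Proofs are gathered in the Appendix.

## 2 The nested uniform design

### 2.1 Assumptions and notation

Independent continuous inputs can be made uniform by their distribution functions, which preserves monotonicity. We therefore work on $\mathbb U=[0,1]^d$ with Lebesgue measure $|\cdot|$. Write $x\preceq y$ for the coordinatewise order, $[x,y]$ for the corresponding box, $\mathbf 1=(1,\dots,1)$ and $\Pi(v)=v_1\cdots v_d$. Unless stated otherwise, $d\ge2$, $r=\lfloor d/2\rfloor$, and $c,C$ are positive constants depending only on $d$.

**Assumption 1.** The code $G:\mathbb U\to\mathbb R$ is nondecreasing for $\preceq$.

**Assumption 2.** The failure set $A=\{G\le0\}$ has volume $p\in(0,1)$. We put $\bar p=\min(p,1-p)$.

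The set $A$ is a *lower set*: $y\in A$ implies $[0,y]\subset A$. Its *limit state surface* is $\mathcal L=\partial A\cap(0,1)^d$. No two points of $\mathcal L$ are strictly ordered in every coordinate, so $\mathcal L$ is a Lipschitz graph in the direction $\mathbf 1$. In particular it has volume zero, and we may take all lower sets to be closed. The safe set is handled through its reflection
$$
A^*=\text{closure of }\{\mathbf 1-x:\ x\in\mathbb U\setminus A\},
$$
a lower set of volume $1-p$.

After $n$ trials, $\mathbb U_n^-$ is the union of the boxes $[0,x]$ over failed trials $x$, and $\mathbb U_n^+$ is the union of the boxes $[x,\mathbf 1]$ over safe trials. The bounds are $p_n^-=|\mathbb U_n^-|$ and $p_n^+=1-|\mathbb U_n^+|$. Trial $n+1$ is uniform on the *non-dominated space* $\mathbb U\setminus(\mathbb U_n^-\cup\mathbb U_n^+)$, the first trial being uniform on $\mathbb U$.

### 2.2 An equivalent rejection scheme

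Draw independent uniform *proposals* $Y_1,Y_2,\dots$ in $\mathbb U$, and run the code only at those that are non-dominated on arrival. The accepted proposals form the design above. Let $\nu(N)$ be the number accepted among the first $N$, and put
$$
A_N=\bigcup_{j\le N,\ Y_j\in A}[0,Y_j],\qquad \delta_N^-=|A\setminus A_N|.
$$
Define $\delta_N^+$ in the same way from $A^*$ and the points $\mathbf 1-Y_j$. A rejected proposal would not have changed the bounds, so
$$
p-p^-_{\nu(N)}=\delta_N^-,\qquad p^+_{\nu(N)}-p=\delta_N^+,\qquad \gamma_{\nu(N)}=\frac{\delta_N^-}{\delta_N^-+\delta_N^+}.\tag{1}
$$
Almost surely no proposal falls on $\partial A$. Both errors then stay positive, and $\nu(N)$ runs through all positive integers.

*Remark 1.* The design may be preceded by finitely many deterministic trials in $(0,1)^d\setminus\mathcal L$. Each is eventually dominated by a proposal, so the almost sure asymptotic statements below are unaffected.

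### 2.3 Balanced and unbalanced codes

The symmetry hypothesis holds whenever all inputs act together on some part of the surface.

**Proposition 1.** *If the normal to $\mathcal L$ has no zero component on a set of positive area, then $\gamma_n\to1/2$ almost surely.*

The assumption fails for series and parallel systems of smooth components that each depend on only some of the inputs. The first two examples, whose computations are in Appendix B, show that the conclusion can fail too.

*Example 1.* For the parallel system $G(x)=\max_ix_i-a$ with $0<a<1$, one has $\gamma_n\to1/(d+1)$ almost surely.

*Example 2.* For the series system $G(x)=\min(x_1+x_2,\ x_3+x_4)-1$ in dimension 4, one has $\gamma_n\sim\sqrt2\,\pi/\log n$ almost surely.

*Example 3.* If $d=1$, then $\liminf\min(\gamma_n,1-\gamma_n)=0$ almost surely for every code. Indeed, let $0<\eta\le1/2$. With conditional probability $\eta$, the next trial falls on the longer side of $p$ and within $\eta$ times the current width of it. In that case $\min(\gamma,1-\gamma)\le\sqrt\eta$ just before or just after the trial.

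## 3 A bound on the imbalance for all codes

### 3.1 Main result

**Theorem 1.** *For each $d\ge2$ there is $c_d>0$, and for each $\alpha\in(0,1)$ there is $C_{d,\alpha}$, with the following property. Under Assumptions 1 and 2, with probability at least $1-\alpha$,*
$$
\min(\gamma_n,\,1-\gamma_n)\ \ge\ c_d\,n^{-(1-1/r)}\qquad\text{for all } n\ge C_{d,\alpha}\log^d(1/\bar p).
$$

The code enters only through $\bar p$ in the burn-in. Some burn-in is needed, since $\gamma_n=0$ until the first failure.

**Corollary 1.** *Let $F_n$ be the number of failures among the first $n$ trials. Under the same assumptions, almost surely,*
$$
\liminf_n\ n^{1-1/r}\min(\gamma_n,1-\gamma_n)\ge c_d,\qquad \liminf_n\ n^{-1/r}\min(F_n,\,n-F_n)\ge c_d .
$$

For $d=2,3$ we have $r=1$. The observed width then gives the error of each bound up to an absolute constant, and both outcomes occur with frequency bounded away from zero. By Example 3 and Theorem 3 below, these are the only dimensions in which $\gamma_n$ stays away from 0 and 1 for every code.

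### 3.2 Pareto points on the two sides of a surface

Among $Y_1,\dots,Y_N$, let $K_N^-$ be the number of maximal failed points and $K_N^+$ the number of minimal safe points. By exchangeability, as in Efron (1965),
$$
E K_N^\pm=N\,E\delta_{N-1}^\pm .\tag{2}
$$
Theorem 1 is deduced from the following inequality.

**Theorem 2.** *Under Assumptions 1 and 2, for all $d\ge2$ and $N\ge2$,*
$$
EK_N^+\le C\left[(EK_N^-)^{\lfloor d/2\rfloor}+\log^{d-1}N\right].
$$
*The logarithmic term can be omitted when $N\ge16^{d+1}p^{-4}$. The same holds with the signs exchanged and $p$ replaced by $1-p$.*

A single corner of the surface can produce about $\log^{d-1}N$ Pareto points, so counting corners directly loses a factor of that size. Such a loss is not small in terms of trials: in Example 1 it is of order $n^{1-1/d}$.

To avoid it, we view the surface through randomly shifted grids whose cells have volume $1/N$ and all possible shapes. The upper bound theorem is applied in each grid, and the result is integrated over the shapes. The argument is run on the staircase $A_N$ rather than on $A$, because for $A_N$ the expected integrated corner count is at most $C\,EK_N^-$. A stability estimate then carries the conclusion back to $A$.

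## 4 Extreme imbalance from dimension four

The building block is a product of planar staircases, the standard extremal configuration for orthants (see Kaplan et al. 2008). For $m\ge2$ let
$$
S_m=\bigcup_{i=1}^{m-1}\Big[0,\frac im\Big]\times\Big[0,\frac{m-i}m\Big],\qquad D_m=\{x\in\mathbb U:\ (x_{2l-1},x_{2l})\in S_m\text{ for some }l\le r\}.
$$
The lower set $D_m$ is a union of fewer than $rm$ boxes. Up to a null set, its complement is a union of $m^r$ boxes. At their lower corners lie $m^r$ disjoint *corner cells* of volume $m^{-2r}$. Leaving a corner cell in any negative coordinate direction leads into $D_m$ or out of $\mathbb U$.

To obtain imbalance at every budget, shrinking copies are placed along an antidiagonal. With $\tau_j=2^{-j^2}$, put
$$
Q_j=[\tau_{j+1},\tau_j]\times[1-\tau_j,\,1-\tau_{j+1}]\times[0,1]^{d-2},\qquad R_j=[0,\tau_j]\times[0,\,1-\tau_j]\times[0,1]^{d-2}.
$$
Let $\varphi_j:\mathbb U\to Q_j$ be the bijection that is affine and increasing in each coordinate. For $j_1\ge1$ and $0\le\beta\le1-\tau_{j_1}$, define
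$$
A=\text{closure of }\ \{x_2\le\beta\}\cup\bigcup_{j\ge j_1}\big(R_j\cup\varphi_j(D_{2^j})\big).\tag{3}
$$

**Theorem 3.** *Let $d\ge4$ and $p\in(0,1)$. For suitable $j_1$ and $\beta$, the set (3) has volume $p$ and is the failure set of a continuous nondecreasing code. For this code, almost surely,*
$$
\gamma_n=O\Big(\big(n^{-1}\log^dn\big)^{1-1/r}\Big),\qquad F_n=O\big(n^{1/r}(\log n)^{d(1-1/r)}\big).
$$

With Corollary 1 this gives $\gamma_n=n^{-1+1/r+o(1)}$ and $F_n=n^{1/r+o(1)}$. In dimension 4, roughly $\sqrt n$ of $n$ trials are failures, even when $p=1/2$. Reflecting the construction makes the upper bound the more accurate one.

*Remark 2.* Restricting Theorem 1 to smooth codes with positive partial derivatives would not improve its exponent. The code in Theorem 3 is a uniform limit of such codes, obtained by mollifying it and adding a small multiple of $\sum x_i$. Its zero set is null, so the failure sets converge in measure. With common proposals, $\gamma_n$ then converges in probability for each fixed $n$. The limit in Proposition 1 can thus be reached arbitrarily late.

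## 5 Discussion

### 5.1 Consequences for estimation

The symmetry hypothesis of Bousquet (2010, 2012) holds under the assumption of Proposition 1 and fails for elementary systems. In dimensions 2 and 3 a weaker form always survives. There the likelihood weights $[(p-p_n^-)(p_n^+-p)]^{-1}$ are eventually comparable to the observable quantities $(p_n^+-p_n^-)^{-2}$. From dimension 4 they can be polynomially larger. These results concern the hypothesis only, and do not show that the likelihood estimator fails to be asymptotically normal.

### 5.2 Remaining questions

For $d\ge4$, Theorems 1 and 3 differ by the factor $(\log n)^{d(1-1/r)}$, which we have not removed. The constants $c_2$ and $c_3$ given by the proof are too small for numerical use. Example 1 shows that they cannot exceed $1/3$ and $1/4$, and we do not know whether the box is the asymptotically worst case. Finally, the proof uses the rejection scheme of Section 2.2, so it does not cover designs guided by a surrogate.

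## A Caps, hooks and grids

In this appendix $A$ is any closed lower set, and $\delta_N=\delta_N^-$. For $x\in A$, the *cap* of $x$ is $A\cap[x,\mathbf 1]$, and its volume is denoted $V(x)$. Thus
$$
E\delta_N=\int_A(1-V(x))^N\,dx .
$$
The *hooks* of $x$ are $h_i(x)=\max\{t\ge0:x+te_i\in A\}$, where $e_i$ is the $i$-th unit vector. They are nonincreasing in $x$, and their product $H(x)$ satisfies $V\le H\le1$. Put
$$
\kappa_A(t)=t\,\big|\{x\in A:\ H(x)\le1/t\}\big|,\qquad t>0 .
$$
Two lower sets that differ by a null set have the same $\kappa$. The sets $\{V\le\varepsilon\}$ are the analogues for orthants of the wet parts of Bárány and Larman (1988).

**Lemma 1.** *For $t,u>0$, $\lambda\ge1$ and $N\ge1$:*

(a) $\kappa_A(t)\le\kappa_A(\lambda t)\le\lambda\kappa_A(t)$;

(b) $|\{V\le u/t\}|\le2^d\max(1,u)\,\kappa_A(t)/t$;

(c) $\frac14\kappa_A(N)\le N\,E\delta_N\le2^{d+1}\kappa_A(N)$.

*Proof.* For $0<\theta\le1$ define $T_{i,\theta}:A\to A$ by $T_{i,\theta}x=x+(1-\theta)h_i(x)e_i$. On each line parallel to $e_i$ this is a homothety of ratio $\theta$, so $|T_{i,\theta}^{-1}S|\le|S|/\theta$ for Borel sets $S$. It multiplies $h_i$ by $\theta$ and does not increase the other hooks.

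The map $T_{1,1/\lambda}$ sends $\{H\le1/t\}$ into $\{H\le1/(\lambda t)\}$. This gives the first inequality in (a), and the second is immediate.

Let $x^0=x$ and $x^i=T_{i,1/2}\,x^{i-1}$. Then $h_i(x^d)\le h_i(x^i)=x_i^d-x_i$, so $H(x^d)\le\Pi(x^d-x)\le V(x)$. Hence $|\{V\le\varepsilon\}|\le2^d|\{H\le\varepsilon\}|$, and (b) follows from (a).

On $\{H\le1/(2N)\}$ we have $(1-V)^N\ge1/2$, which with (a) gives the lower bound in (c). For the upper bound, apply (b) to
$$
E\delta_N\le\int_Ae^{-NV}=\int_0^\infty e^{-u}\,|\{V\le u/N\}|\,du.\qquad\square
$$

**Lemma 2 (stability).** *If $B\subset B'$ are lower sets, then $\kappa_B(t)\le2^d\kappa_{B'}(t)+d\,t\,|B'\setminus B|$.*

*Proof.* On a line parallel to $e_i$, let the two sections be $[0,\ell]\subset[0,\ell']$. At $x\in B$, the hook in $B'$ exceeds twice the hook in $B$ only if $\ell-x_i<\ell'-\ell$. These points fill a length of at most $\ell'-\ell$. So $H_{B'}\le2^dH_B$ on $B$, outside a set of volume at most $d|B'\setminus B|$. Conclude with Lemma 1(a). $\square$

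The next lemma controls the overlap of caps. It parametrizes pairs of points by their midpoint, in the spirit of Macbeath (1952), and uses duality with the strong maximal function as in Córdoba and Fefferman (1975). Let $\mathcal M\phi(m)$ be the supremum of the averages of $|\phi|$ over axis-parallel boxes containing $m$. The operator $\mathcal M$ is bounded on $L^s(\mathbb R^d)$ for $1<s\le\infty$ (Jessen et al. 1935).

**Lemma 3 (overlap).** *For $y\in A$ and $t>0$ let*
$$
\rho_t(y)=\int_{[0,y]}e^{-tV(x)}\,\big(t\,\Pi(y-x)\big)^{-1/2}dx .
$$
*Then $\int_A\rho_t^{\,q}\le C\,t^{-q-1}\kappa_A(t)$ for $q\in\{1,2,4\}$.*

*Proof.* Let $W=\{x\in A:V(x)\le\varepsilon\}$ and $f_\varepsilon(y)=\int_{W\cap[0,y]}\Pi(y-x)^{-1/2}dx$. For $\phi\ge0$, substitute $x=m-v$ and $y=m+v$. The midpoint $m$ belongs to $W$, so
$$
\int_Af_\varepsilon\,\phi=2^d\int_W\int_{\Sigma(m)}\phi(m+v)\,\Pi(2v)^{-1/2}\,dv\,dm ,
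$$
where $\Sigma(m)=\{v\in(0,\infty)^d:\ m-v\in W,\ m+v\in A\}$.

Fix $m$ with $\Sigma(m)\neq\emptyset$. This set is closed under decreasing coordinates within $(0,\infty)^d$. If $v,v'\in\Sigma(m)$, the box $[m-v,m+v']$ lies in the cap of $m-v$, and therefore $\Pi(v+v')\le\varepsilon$.

For $j\in\mathbb Z^d$ write $2^j=(2^{j_1},\dots,2^{j_d})$, and let $\mathcal J=\{j:2^j\in\Sigma(m)\}$. The cells $[2^j,2^{j+\mathbf 1}]$ with $j\in\mathcal J$ cover $\Sigma(m)$. The integer $\sum_ij_i$ is bounded above on $\mathcal J$, so it has a maximizer $j^*$. For $j\in\mathcal J$,
$$
\varepsilon\ge\prod_i2^{\max(j_i,j_i^*)}\ge\Pi(2^j)\,2^{\|j-j^*\|_1/2}.
$$
The cell indexed by $j$ therefore contributes to the inner integral at most
$$
\Pi(2^{j+\mathbf 1})^{1/2}\,\mathcal M\phi(m)\le2^{d/2}\sqrt\varepsilon\;2^{-\|j-j^*\|_1/4}\,\mathcal M\phi(m).
$$
Summing over $j$ gives $\int_Af_\varepsilon\phi\le C\sqrt\varepsilon\int_W\mathcal M\phi$. By Hölder's inequality, the maximal theorem and duality,
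$$
\|f_\varepsilon\|_{L^q(A)}\le C\sqrt\varepsilon\,|W|^{1/q}.
$$
Finally $\rho_t=t^{-1/2}\int_0^\infty e^{-u}f_{u/t}\,du$. Minkowski's inequality and Lemma 1(b) give $\|\rho_t\|_{L^q(A)}\le Ct^{-1}(\kappa_A(t)/t)^{1/q}$. $\square$

**Lemma 4.** *For $N\ge2$, $\ E(\delta_N-E\delta_N)^4\le CN^{-4}\big(\kappa_A(N)+\kappa_A(N)^2\big)$.*

*Proof.* Let $\mathcal F_i=\sigma(Y_1,\dots,Y_i)$ and
$$
g_i(y)=1_A(y)\int_{[0,y]}1\{x\notin A_{i-1}\}\,(1-V(x))^{N-i}\,dx .
$$
Since $E[\delta_N\mid\mathcal F_i]=\int_{A\setminus A_i}(1-V)^{N-i}$, the increments of this martingale are $\Delta_i=\int g_i-g_i(Y_i)$. For $y\in A$, Minkowski's inequality gives
$$
\big(Eg_i(y)^4\big)^{1/4}\le\int_{[0,y]}(1-V)^{(N-1)/4}\le\int_{[0,y]}e^{-NV/8}\le\rho_{N/16}(y).
$$
The last step uses $V(x)\ge\Pi(y-x)$ and $e^{-u}\le u^{-1/2}$.

Rosenthal's inequality for martingales (Hall and Heyde 1980, Theorem 2.12) states that
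$$
E\Big(\sum\Delta_i\Big)^4\le C\,E\Big(\sum E[\Delta_i^2\mid\mathcal F_{i-1}]\Big)^2+C\sum E\Delta_i^4 .
$$
Here $E[\Delta_i^2\mid\mathcal F_{i-1}]\le\int g_i^2$ and $E\Delta_i^4\le16\,E\int g_i^4$. By Minkowski's inequality again, the right side is at most $C\big(N\int_A\rho_{N/16}^2\big)^2+CN\int_A\rho_{N/16}^4$. Apply Lemmas 3 and 1(a). $\square$

We use the upper bound theorem for orthants in the following form (Boissonnat et al. 1998, Kaplan et al. 2008; see also Klamroth et al. 2015). *If $S\subset(0,\infty)^d$ consists of $M\ge1$ points, no two sharing a coordinate, then the set*
$$
O(S)=\{y\succeq0:\ \text{no }z\in S\text{ has }z_i>y_i\text{ for all }i\}
$$
*has at most $CM^{r}$ minimal points.* For $d=3$ the bound is $2M+1$ (Dächert and Klamroth 2015).

**Lemma 5.** *If a lower set of a finite $d$-dimensional grid has $M$ maximal elements, its complement has at most $1+CM^r$ minimal elements.*

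*Proof.* The case $M=0$ is clear. Otherwise identify the grid with $\prod_i\{0,\dots,n_i\}$, and form $S$ by adding a generic vector of $(0,1)^d$ to each maximal element. The complement consists exactly of the grid points of $O(S)$. A minimal element $u$ of the complement lies above some minimal point $y$ of the closed upper set $O(S)$. Rounding $y$ up gives a grid point of $O(S)$ below $u$, which must be $u$. So $y$ determines $u$. $\square$

Fix $N\ge2$. Give the surface $\{s\in(0,\infty)^d:\Pi(s)=1/N\}$ the measure $\sigma=\prod_{i<d}ds_i/s_i$, and put $\psi(t)=(\log_+t)^{d-1}/(d-1)!$. In logarithmic coordinates the following sets are simplices, so
$$
\sigma\{s\succeq v\}=\psi\big(1/(N\Pi(v))\big),\qquad\sigma\{s\preceq v\}=\psi\big(N\Pi(v)\big).\tag{4}
$$
Let $\mathcal S$ be the part of the surface in $(0,2]^d$. Then $\sigma(\mathcal S)\le C\log^{d-1}N$.

For $s\in\mathcal S$ and $u$ uniform in $[0,s]$, consider the grid $\mathcal Z=\mathbb U\cap\prod_i(u_i+s_i\mathbb Z)$. For a lower set $B$, let $M_B$ be the number of maximal points of $\mathcal Z\cap B$. The grid has intensity $N$, and $z\in\mathcal Z\cap B$ is maximal exactly when no $z+s_ie_i$ belongs to $B$. Hence
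$$
J(B):=\int_{\mathcal S}E_uM_B\,d\sigma=N\int_B\sigma\{s\in\mathcal S:\ z+s_ie_i\notin B\text{ for all }i\}\,dz .\tag{5}
$$
The law of $\mathcal Z$ is invariant under $x\mapsto\mathbf 1-x$. So $J(B^*)$ is the same average of the number of minimal points of $\mathcal Z\setminus B$.

**Lemma 6.** *For $N\ge2$:*

(a) *$J(B)\ge c\,\kappa_B(N)$ for every lower set $B$;*

(b) *$EJ(A_N)\le C\,\kappa_A(N)$;*

(c) *if $|A|=p>0$ and $N\ge16^{d+1}p^{-4}$, then $\kappa_A(N)\ge c\log^{d-1}N$.*

*Proof.* (a) If $z\in B$ has $H_B(z)\le1/(2N)$, choose $v\preceq\mathbf 1$ above the vector of its hooks, with $\Pi(v)=1/(2N)$. Every $s$ on the surface with all $s_i>v_i$ satisfies $s\preceq2v$, so it is counted in (5). The integrand at $z$ is thus at least $\psi(2)$. This gives $J(B)\ge\psi(2)\kappa_B(2N)/2$, and Lemma 1(a) concludes.

(b) Suppose that $z\in A_N$ and that no $z+s_ie_i$ lies in $A_N$. Then some proposal falls in $A\cap[z,z+s]$, and none falls in the rest of the cap of $z$. That remainder has volume at least $V(z)-1/N$. The event therefore has probability at most
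$$
N\,|A\cap[z,z+s]|\,e^{-(N-1)(V(z)-1/N)}\le e\,N\,|A\cap[z,z+s]|\,e^{-NV(z)/2}.
$$
Insert this in (5) and integrate over $s$ using (4). Since $\psi(t)\le C\sqrt t$,
$$
EJ(A_N)\le eN^2\int_A\int_{[0,y]}e^{-NV(z)/2}\,\psi\Big(\frac1{N\Pi(y-z)}\Big)\,dz\,dy\le CN^2\int_A\rho_{N/2}.
$$
Lemmas 3 and 1(a) give the claim.

(c) The set $\{y\in\mathbb U:\Pi(y)\le N^{-1/2}\}$ has volume at most $N^{-1/4}\int_{\mathbb U}\Pi^{-1/2}=2^dN^{-1/4}\le p/2$. So with probability at least $1-e^{-Np/2}\ge1/2$, some proposal $Y_j\in A$ has $\Pi(Y_j)>N^{-1/2}$. For every $s\preceq Y_j$ the grid then meets $A_N$, so $M_{A_N}\ge1$. By (4), $EJ(A_N)\ge\psi(\sqrt N)/2$, and (b) concludes. $\square$

We also use Lévy's extension of the Borel–Cantelli lemma (Williams 1991, §12.15). It states that a sum of adapted indicators is almost surely equivalent to the sum of their conditional probabilities, on the event that the latter diverges. For $\nu(N)$ that second sum is
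$$
\Lambda_N=\sum_{i=0}^{N-1}(\delta_i^-+\delta_i^+)\ \ge\ N(\delta_N^-+\delta_N^+).\tag{6}
$$

**Lemma 7.** *Under Assumptions 1 and 2, almost surely, $\delta_N^\pm\sim E\delta_N^\pm$ and $\nu(N)\sim\Lambda_N$.*

*Proof.* Fix a sign, write $\mu_N=E\delta_N$, and let $N_j=\lceil\theta^j\rceil$ with $\theta>1$. By Lemmas 1(c), 4 and 6(c), for each $\eta>0$,
$$
P\big(|\delta_{N_j}/\mu_{N_j}-1|>\eta\big)=O(j^{-2}).
$$
So $\delta_{N_j}\sim\mu_{N_j}$ almost surely. The sequence $\mu_N$ is convex and nonincreasing. With Lemma 1 this gives, for $2\le N\le N'$,
$$
0\le\mu_N-\mu_{N'}\le2\,\frac{N'-N}{N}\,\mu_{\lfloor N/2\rfloor}\le C\,\frac{N'-N}N\,\mu_N .
$$
Since $\delta_N$ is monotone, letting $\theta\downarrow1$ along a sequence proves the first claim. By (6) and Lemmas 1(c) and 6(c), $\Lambda_N\to\infty$, so Lévy's lemma gives the second. $\square$

## B Proofs of the results of Sections 2 to 4

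Write $\kappa^-=\kappa_A$ and $\kappa^+=\kappa_{A^*}$.

**Proof (Theorem 2).** By (2) and Lemmas 1 and 6(b), the variable
$$
Z=K_N^-+J(A_N)+N\delta_N^-
$$
has mean at most $C\kappa^-(N)$. Fix a realization with $Z\le C\kappa^-(N)$, and put $B=A_N$.

In any grid, each maximal point of $\mathcal Z\cap B$ is the greatest grid point below one of the $K_N^-$ vertices of $B$. Hence $M_B\le K_N^-\le Z$. By Lemma 5, $\mathcal Z\setminus B$ has at most $1+CZ^{r-1}M_B$ minimal points. Averaging over the grids gives
$$
J(B^*)\le\sigma(\mathcal S)+CZ^{r-1}J(B)\le C\log^{d-1}N+CZ^r .
$$
Now $A^*\subset B^*$ and $|B^*\setminus A^*|=\delta_N^-$. Lemmas 2 and 6(a) give $\kappa^+(N)\le CJ(B^*)+dZ$. Since $Z\le1+Z^r$, we obtain
$$
\kappa^+(N)\le C\big[\kappa^-(N)^r+\log^{d-1}N\big].\tag{7}
$$
By (2) and Lemma 1, $EK_N^\pm$ is comparable to $\kappa^\pm(N)$, which proves the inequality. Lemma 6(c) absorbs the logarithm when $N\ge16^{d+1}p^{-4}$. Replacing $A$ by $A^*$ exchanges the signs. $\square$

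**Proof (Theorem 1).** Put $L=\log(1/\bar p)\ge\log2$. Let $a_j$ be the larger and $b_j$ the smaller of $\kappa^-(2^j)$ and $\kappa^+(2^j)$. Both sequences are nondecreasing, with $a_{j+1}\le2a_j$ and $1/2\le a_0\le1$. One of $A$ and $A^*$ has volume at least $1/2$, so Lemma 6(c) gives
$$
a_j\ge c\,j^{d-1}\qquad(j\ge1).\tag{8}
$$
Let $\Theta$ be large in terms of $d$ and $\alpha$; the constants $c,C$ below do not depend on it. Let $j_0$ be the first index with $ja_j\ge\Theta L^d$. Then $j_0\ge2$, and minimality and (8) give
$$
j_0\,a_{j_0}\le4\Theta L^d,\qquad a_{j_0}\ge c\,\Theta^{1-1/d}.\tag{9}
$$

*Step 1: $b_j\ge c\,a_j^{1/r}$ for $j\ge j_0$.* By (7) and its reflection, $a_j\le C(b_j^r+j^{d-1})$. If $2^j\ge16^{d+1}\bar p^{\,-4}$, Lemma 6(c) gives $b_j\ge cj^{d-1}$, hence $j^{d-1}\le Cb_j^r$. Otherwise $j\le CL$, so $a_j\ge\Theta L^d/j\ge c\,\Theta j^{d-1}$. For large $\Theta$ the term $Cj^{d-1}$ is then at most $a_j/2$. The claim follows in both cases.

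*Step 2: concentration at dyadic times.* Let $\mathcal E_j$ be the event that
$$
\tfrac18\,\kappa^\pm(2^j)\le2^j\delta^\pm_{2^j}\le2^{d+2}\kappa^\pm(2^j)\ \text{ for both signs,}\qquad\text{and}\qquad\nu(2^j)\ge a_j/32 .
$$
For $j\ge j_0$, Lemmas 1(c) and 4 and Step 1 show that the first condition fails with probability at most $C(b_j^{-2}+b_j^{-3})\le Ca_j^{-2/r}$. When it holds, (6) gives $\Lambda_{2^j}\ge a_j/8$.

The process $\exp(\Lambda_N/2-\nu(N))$ is a supermartingale started at 1, because $1-(1-e^{-1})x\le e^{-x/2}$ on $[0,1]$. Therefore
$$
P\big(\Lambda_{2^j}\ge a_j/8,\ \nu(2^j)<a_j/32\big)\le e^{-a_j/32}.
$$
So $P(\mathcal E_j^c)\le Ca_j^{-2/r}$. Since $r\le d-1$, (8) gives $a_j^{1/r}\ge cj$, and thus
$$
\sum_{j\ge j_0}P(\mathcal E_j^c)\le C\,a_{j_0}^{-1/(2r)}\sum_{j\ge1}j^{-3/2}.
$$
By (9) this is at most $\alpha/2$ for large $\Theta$.

*Step 3: return to the trials.* Suppose that $\mathcal E_j$ holds for all $j\ge j_0$, and let $2^j\le N<2^{j+1}$ with $j\ge j_0$. By (1) and the monotonicity of $\delta_N^\pm$,
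$$
\min(\gamma_{\nu(N)},1-\gamma_{\nu(N)})\ge\frac{\min(\delta^-_{2^{j+1}},\delta^+_{2^{j+1}})}{\delta^-_{2^j}+\delta^+_{2^j}}\ge c\,\frac{b_j}{a_j}\ge c\,a_j^{-(1-1/r)}\ge c\,\nu(N)^{-(1-1/r)} .
$$
This is the required bound for every $n\ge\nu(2^{j_0})$. Finally, by Lemma 1(c) and (9),
$$
E\nu(2^{j_0})=E\Lambda_{2^{j_0}}\le1+C\sum_{j<j_0}a_j\le C\,\Theta L^d .
$$
By Markov's inequality, $\nu(2^{j_0})\le2C\Theta L^d/\alpha$ with probability at least $1-\alpha/2$. $\square$

**Proof (Corollary 1).** The constant $c_d$ does not depend on $\alpha$, so letting $\alpha\to0$ gives the first inequality. Trial $k+1$ fails with conditional probability $\gamma_k$. Lévy's lemma gives $F_n\sim\sum_{k<n}\gamma_k$ and $n-F_n\sim\sum_{k<n}(1-\gamma_k)$, whence the second. $\square$

**Proof (Theorem 3).** A point lying below a point of $Q_j$, but outside $Q_j$, belongs to $R_j\cup R_{j+1}$. Hence $A$ is a lower set. In the interior of $Q_j$ it coincides with $\varphi_j(D_{2^j})$.

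Choose $j_1$ with $\tau_{j_1}<\bar p$. As $\beta$ increases over its range, $|A|$ moves continuously from at most $\tau_{j_1}$ to at least $1-\tau_{j_1}$, so it takes the value $p$. The code $G(x)=\operatorname{dist}(x,A)-\operatorname{dist}(x,\mathbb U\setminus A)$ is continuous and nondecreasing, and $\{G\le0\}=A$.

For large $N$ define $k$ by $4^{k^2}\le N<4^{(k+1)^2}$. We claim that
$$
\kappa^-(N)\le C\,2^kk^{d-1},\qquad c\,2^{rk}k^{d-1}\le\kappa^+(N)\le C\,2^{rk}k^{d-1}.\tag{10}
$$
For a box $[x,y]$ of volume $v$, the law of a product of uniform variables gives
$$
N\,\big|\{z\in[x,y]:\ \Pi(y-z)\le1/N\}\big|=\sum_{i=0}^{d-1}\frac{\log^i(Nv)}{i!}\quad\text{if }Nv\ge1,\tag{11}
$$
and the left side is at most 1 otherwise. If the box lies in a lower set, then $H(z)\ge\Pi(y-z)$ on it. So it contributes at most $(1+\log_+Nv)^{d-1}$ to $\kappa(N)$.

The box $Q_*=[0,\tau_{k+1}]\times[1-\tau_{k+1},1]\times[0,1]^{d-2}$ has volume below $1/N$. Outside $Q_*$, the set $A$ is covered by the following boxes, all contained in $A$:

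- the slab $\{x_2\le\beta\}$ and the $R_j$ with $j_1\le j\le k+1$;
- at most $r2^j$ boxes inside each $Q_j$ with $j_1\le j\le k$.

Since $\log_+(N|Q_j|)\le Ck(k+1-j)$ and $\log N\le Ck^2$,
$$
\kappa^-(N)\le1+Ck^{2d-1}+C\sum_{j\le k}2^j\big(k(k+1-j)\big)^{d-1}\le C\,2^kk^{d-1}.
$$
Up to null sets, the safe set outside $Q_*$ is covered in the same way by safe boxes:

- $[\tau_{j_1},1]\times[\beta,1]\times[0,1]^{d-2}$ and the boxes $[\tau_j,1]\times[1-\tau_j,1]\times[0,1]^{d-2}$ with $j_1\le j\le k+1$;
- $2^{rj}$ boxes inside each $Q_j$ with $j_1\le j\le k$.

The same summation gives the upper bound on $\kappa^+$.

For the lower bound take $j=k-r$. The block $Q_j$ contains $2^{rj}$ corner cells, each of volume $v\ge4^{-j^2-1-rj}$, so that $Nv\ge4^{rk-1}$. After reflection, the hooks of a point of such a cell end on the faces of that cell. By (11) each cell contributes at least $\psi(Nv)\ge ck^{d-1}$. This proves (10).

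Let $n=\nu(N)$. By (1), (6), (10) and Lemmas 1(c) and 7, almost surely for large $N$,
$$
\gamma_n\le C\,2^{-(r-1)k},\qquad c\,2^{rk}\le n\le C\sum_{l\le k}2^{rl}\,l^{d}\le C\,2^{rk}k^d .
$$
The upper bound on $n$ uses that $\sum1/i\le Cl$ over $4^{l^2}\le i<4^{(l+1)^2}$. It follows that $k\le C\log n$ and $2^{rk}\ge cn/\log^dn$. This gives the bound on $\gamma_n$, and the bound on $F_n$ follows from $F_n\sim\sum_{i<n}\gamma_i$. $\square$

**Proof (Proposition 1).** The limit computed here is the classical one for the mean number of maxima (Devroye 1993, Yukich 2015). The boundary of $A-[0,\infty)^d$ is a Lipschitz graph in the direction $\mathbf 1$. By Rademacher's theorem it has a unit normal $\mathbf n\succeq0$ almost everywhere. Write $x\in A$ as $\zeta-\tau\mathbf 1$ with $\zeta$ on this graph and $\tau\ge0$, so that $dx=(\mathbf n\cdot\mathbf 1)\,d\tau\,dS(\zeta)$.

The cap of $x$ contains $[x,\zeta]$, so $V(x)\ge\tau^d$. At a point of differentiability, the cap rescaled by $1/\tau$ converges locally to $\{z\succeq-\mathbf 1:\mathbf n\cdot z\le0\}$ as $\tau\to0$. If $\Pi(\mathbf n)>0$, the rescaled hooks remain bounded, and hence so does the rescaled cap. If $\Pi(\mathbf n)=0$, the limit set has infinite volume. In both cases
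$$
\tau^{-d}\,V(\zeta-\tau\mathbf 1)\ \longrightarrow\ \frac{(\mathbf n\cdot\mathbf 1)^d}{d!\,\Pi(\mathbf n)}\in(0,\infty].
$$
Points $\zeta$ on the faces of the cube contribute nothing in the limit: either $\zeta-\tau\mathbf 1\notin\mathbb U$, or $\mathbf n$ is a coordinate vector. Rescale $\tau$ by $N^{-1/d}$ and dominate by $e^{-\tau^d}$ to obtain
$$
N^{1/d}\,E\delta_N^-\ \longrightarrow\ \Gamma(1+1/d)\,(d!)^{1/d}\int_{\mathcal L}\Pi(\mathbf n)^{1/d}\,dS .
$$
The limit is positive by assumption, and it is the same for $A^*$. Conclude with (1) and Lemma 7. $\square$

**Proof (Examples 1 and 2).** By (1) and Lemma 7 it suffices to compute means.

In Example 1, (11) gives $NE\delta_N^-\sim\psi(N)$. Each of the $d$ safe boxes in which exactly one coordinate exceeds $a$ contributes an equivalent amount to $NE\delta_N^+$. Where two coordinates exceed $a$, say the first two, the safe cap has volume at least $a(x_1-a)x_3\cdots x_d$. These regions contribute $O(\log^{d-2}N)$. So $E\delta_N^+\sim d\,E\delta_N^-$.

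In Example 2, put $u=|x_1+x_2-1|$ and $v=|x_3+x_4-1|$. A safe point has a cap of volume $u^2v^2/4$, so
$$
E\delta_N^+=\int_0^1\!\!\int_0^1(1-u)(1-v)\Big(1-\frac{u^2v^2}4\Big)^Ndu\,dv\ \sim\ \frac{\log N}2\sqrt{\frac\pi N}.
$$
Where only the first component fails, $V=u^2ab/2$ with $a=1-x_3$, $b=1-x_4$ and $a+b<1$. This region contributes
$$
(1+o(1))\int_{a+b<1}\sqrt{\frac{\pi}{2Nab}}\;da\,db=(1+o(1))\,\pi\sqrt{\frac{\pi}{2N}}
$$
to $E\delta_N^-$, and so does its mirror image. Where both components fail, $V\ge u^2ab/2$ still holds, and $V$ stays positive as $u\to0$ for almost all values of the other coordinates. By dominated convergence that region contributes $o(N^{-1/2})$. Thus $E\delta_N^-\sim\sqrt2\,\pi\sqrt{\pi/N}$. Finally $\nu(N)\sim\sqrt{\pi N}\log N$, so $\log\nu(N)\sim\frac12\log N$, and the claim follows. $\square$

## References

Bai Z.-D., Hwang H.-K., Liang W.-Q., Tsai T.-H. (2001). Limit theorems for the number of maxima in random samples from planar regions. *Electron. J. Probab.* 6.

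Bárány I., Larman D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35.

Barndorff-Nielsen O., Sobel M. (1966). On the distribution of the number of admissible points in a vector random sample. *Theory Probab. Appl.* 11.

Boissonnat J.-D., Sharir M., Tagansky B., Yvinec M. (1998). Voronoi diagrams in higher dimensions under certain polyhedral distance functions. *Discrete Comput. Geom.* 19.

Bousquet N. (2010). Bounding and estimating an exceedance probability in output from monotonous computer codes. Early version of arXiv:1012.1042.

Bousquet N. (2012). Accelerated Monte Carlo estimation of exceedance probabilities under monotonicity constraints. *Ann. Fac. Sci. Toulouse Math.* 21.

Bousquet N. (2024). Computing conservative probabilities of rare events with surrogates. arXiv:2403.17505.

Bousquet N., Klein T., Moutoussamy V. (2018). Approximation of limit state surfaces in monotonic Monte Carlo settings, with applications to classification. *SIAM/ASA J. Uncertain. Quantif.* 6.

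Córdoba A., Fefferman R. (1975). A geometric proof of the strong maximal theorem. *Ann. of Math.* 102.

Dächert K., Klamroth K. (2015). A linear bound on the number of scalarizations needed to solve discrete tricriteria optimization problems. *J. Global Optim.* 61.

de Rocquigny E. (2009). Structural reliability under monotony: properties of FORM, simulation or response surface methods and a new class of monotonous reliability methods (MRM). *Struct. Saf.* 31.

Devroye L. (1993). Records, the maximal layer, and uniform distributions in monotone sets. *Comput. Math. Appl.* 25.

Efron B. (1965). The convex hull of a random set of points. *Biometrika* 52.

Hall P., Heyde C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hwang H.-K., Tsai T.-H. (2010). Multivariate records based on dominance. *Electron. J. Probab.* 15.

Jessen B., Marcinkiewicz J., Zygmund A. (1935). Note on the differentiability of multiple integrals. *Fund. Math.* 25.

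Kaplan H., Rubin N., Sharir M., Verbin E. (2008). Efficient colored orthogonal range counting. *SIAM J. Comput.* 38.

Klamroth K., Lacour R., Vanderpooten D. (2015). On the representation of the search region in multi-objective optimization. *European J. Oper. Res.* 245.

Limbourg P., de Rocquigny E., Andrianov G. (2010). Accelerated uncertainty propagation in two-level probabilistic studies under monotony. *Reliab. Eng. Syst. Saf.* 95.

Macbeath A. M. (1952). A theorem on non-homogeneous lattices. *Ann. of Math.* 56.

Williams D. (1991). *Probability with Martingales*. Cambridge University Press.

Yukich J. E. (2015). Surface order scaling in stochastic geometry. *Ann. Appl. Probab.* 25.
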